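# On the Universal Rates of Learning with Membership, Comparison, and Other Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can the error of an interactive learner fall when the distribution and the target are held fixed? The optimal *universal rates* are known for two query models: labels of sampled points, and unrestricted yes/no questions. We characterize them for every model with noiseless binary answers, including membership, comparison, and region queries. A rate is attainable exactly when every family of learning problems, after conditioning on some finite observation, can be learned at that rate in the minimax sense. For membership queries this leaves four possibilities: arbitrarily fast, exponential, $o(1/n)$, and arbitrarily slow. The same four arise whenever the answers form a VC class. For other queries the list is infinite, and rates such as $n^{-2}$ and $e^{-\sqrt n}$ can be optimal. The results hold for all discrete distributions on an arbitrary domain, and for general distributions under a measurability assumption.

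## 1 Introduction

The value of asking questions shows up in the *learning curve*, the expected error as a function of the number $n$ of answers received. For thresholds under the uniform distribution on $[0,1]$, random examples give error of order $1/n$, while binary search gives $2^{-n}$. A learning curve belongs to one distribution and one target. Minimax analysis lets both change with $n$, so it need not describe any actual curve. Universal learning (Bousquet et al., 2021) keeps them fixed, and allows the constants in a rate to depend on them. In this framework, Hanneke et al. (2022) raised the following question:

> *Which kinds of interaction accelerate the learning curve?*

They answered it for unrestricted yes/no questions, and Hanneke et al. (2024) answered it for label requests on an unlabeled pool. To our knowledge, it has remained open for membership queries (Angluin, 1988), comparison queries (Kane et al., 2017), and region queries (Kontonis et al., 2024). Two examples show what an answer has to account for.

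**Example 1 (Halfspaces).** For halfspaces in $\mathbb R^3$, membership queries give exponentially decreasing error (Hopkins et al., 2020). We show that labels and comparisons on a pool give no fixed universal rate faster than $1/n$.

**Example 2 (Intervals).** For intervals in $[0,1]$, the minimax error is of order $1/n$ even with membership queries. Yet the universal rate is exponential (Balcan et al., 2010): the learner finds one positive point, and then runs two binary searches.

The first example shows that the type of query matters. The second shows that a finite amount of information can remove a minimax obstruction. We prove that this is the only reason a universal rate can beat the minimax rate.

Our contributions are the following.

1. For every query model and every rate, we give a necessary and sufficient condition for the rate to be attainable (Theorem 1).
2. We show that membership queries admit exactly four optimal rates, and characterize each combinatorially (Theorem 2). The same holds for any queries whose answers form a VC class. In these models, a class learnable at rate $1/(n\log\log n)$ is already learnable at an exponential rate.
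3. We show that some condition on the queries is needed. With region queries, every sufficiently regular rate between $1/n$ and $e^{-n}$ can be optimal (Theorem 3).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 present the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Lower bounds for a fixed distribution were studied by Antos and Lugosi (1998). Bousquet et al. (2021) showed that passive learning has three universal rates: exponential, linear, and arbitrarily slow. With unrestricted binary queries, the rates are arbitrarily fast, exponential, and arbitrarily slow (Hanneke et al., 2022). With label queries a fourth rate, $o(1/n)$, appears (Balcan et al., 2010; Hanneke et al., 2024).

These are the closest works to ours, and we use two of their ideas: measuring progress by ordinals, and hiding the later stages of a hard distribution in very small masses. Their characterizations are specific to their queries. In particular, the star trees of Hanneke et al. (2024) need not remain hard when the learner can query outside the support.

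In the minimax setting, exponential rates are governed by the star number for label queries (Hanneke and Yang, 2015), and by the inference dimension for comparisons (Kane et al., 2017). For deterministic decision trees that may query any point, Moshkov (2022) shows that labeling $m$ points takes either $m$ queries or $(\log m)^{1+o(1)}$. We need a gap of this kind for randomized learners and general queries, and prove it in Lemma 4. Wang and Dughmi (2026) show that small synthesized teaching sets do not imply fast minimax rates. Our Proposition 3 iterates their construction.

## 3 Background and Preliminaries

### 3.1 Setup

Let $\mathcal X$ be the input space and $\mathcal Z\supseteq\mathcal X$ a set of yes/no queries, where $x\in\mathcal X$ also denotes the query for its label. A concept class is a nonempty set $\mathcal C\subseteq\{0,1\}^{\mathcal Z}$. Thus a concept specifies the answer to every query.

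**Definition 1 (Query model).** A query model assigns to each finite $A\subseteq\mathcal X$ the set $Q(A)\subseteq\mathcal Z$ of queries available once $A$ has been sampled. We require $A\subseteq Q(A)$, and $Q(A)\subseteq Q(B)$ whenever $A\subseteq B$.

- **Label queries:** $\mathcal Z=\mathcal X$ and $Q(A)=A$.
- **Membership queries:** $\mathcal Z=\mathcal X$ and $Q(A)=\mathcal X$.
- **Comparison queries:** $\mathcal Z=\mathcal X\cup\mathcal X^2$ and $Q(A)=A\cup A^2$. A real function $w$ answers $x$ with $\mathbb 1[w(x)\ge0]$, and $(x,x')$ with $\mathbb 1[|w(x)|\ge|w(x')|]$.
- **Region queries:** $Q(A)=\mathcal Z$ is a family of subsets of $\mathcal X$ that includes the singletons. The answer says whether the subset contains a positive point.

Let $\Omega$ be the set of $f\in\{0,1\}^{\mathcal Z}$ that agree, on each finite set, with some member of $\mathcal C$. This is the closure of $\mathcal C$ in the product topology, so it is compact. An *instance* is a pair $(\mu,f)$, where $\mu$ is a discrete distribution on $\mathcal X$ and $f\in\Omega$. We write $\mathrm{err}_\mu(h,f)=\mu\{x:h(x)\ne f(x)\}$.

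**Remark 1 (Distributions).** Instances induce exactly the discrete distributions that are realizable in the sense of Bousquet et al. (2021). On a countable domain, every distribution is discrete. Appendix C treats general distributions.

A *tree over $Q\subseteq\mathcal Z$* is a finite binary decision tree with queries from $Q$ at its inner nodes and classifiers on $\mathcal X$ at its leaves. Its output on $f$ is $T(f)$. Random trees take countably many values.

Given a budget $n$, a learner draws $m_n$ unlabeled points from $\mu$ and a random seed from a countable set. It then runs a tree of depth at most $n$ over $Q(A)$, where $A$ is the set of points drawn. As in Hanneke et al. (2024), $m_n$ is arbitrary but fixed in advance. The learning curve $\ell_n(\mu,f)$ is the expected error of the output.

**Definition 2 (Universal rate).** A *rate* is a nonincreasing function $R:[0,\infty)\to(0,1]$ that tends to zero. Write $a_n\lesssim R$ if some integer $j\ge1$ satisfies $a_n\le jR(n/j)$ for all $n\ge1$. The class $\mathcal C$ is *learnable at rate $R$* if one learner has $\ell_n(\mu,f)\lesssim R$ on every instance. The integer $j$ may depend on the instance.

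### 3.2 Which rates are known?

**Definition 3 (Littlestone and VCL trees).** Consider an infinite rooted tree in which each node holds a tuple of queries and has one child for each labeling of that tuple. Suppose the labels along every finite path from the root agree with some member of $\mathcal C$. It is an *infinite Littlestone tree* if every node holds one query. It is an *infinite VCL tree* if nodes at depth $k\ge0$ hold $k+1$ queries. We say it is *on $\mathcal X$* or *on $\mathcal Z$* according to where its queries lie.

**Proposition 1 (Hanneke et al., 2024).** *Consider label queries for a measurable class on a Polish space. If there is no infinite Littlestone tree, every rate is attainable. If there is no infinite VCL tree, some learner has expected error $o(1/n)$ on every realizable distribution.*

## 4 From Minimax Rates to Universal Rates

A learner gains two kinds of information: that certain points occur in the data, and that certain queries have certain answers. We record both.

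**Definition 4 (Scenarios and observations).** A *scenario* is a pair $(Y,f)$, where $Y\subseteq\mathcal X$ is the set of points that may occur and $f\in\Omega$. An *observation* is a pair $o=(F,p)$, where $F\subseteq\mathcal X$ is finite and $p$ assigns answers to finitely many queries in $Q(F)$. For a family $\mathcal V$ of scenarios, let
$$\mathcal V[o]=\{(Y,f)\in\mathcal V: F\subseteq Y,\ f\text{ extends }p\}.$$
We say that $\mathcal V$ *allows* $o$ if $\mathcal V[o]\neq\emptyset$. An observation $(F',p')$ *extends* $o$ if $F'\supseteq F$ and $p'\supseteq p$.

When $\mathcal V$ and $o$ are understood, the targets compatible with a finite set $A\subseteq\mathcal X$ are
$$V_A=\{f:(Y,f)\in\mathcal V[o]\text{ for some }Y\supseteq A\}.$$

**Definition 5 (Conditional minimax error).** For $o=(F,p)$, let
$$e_n(\mathcal V\mid o)=\sup_{\nu}\ \inf_{T}\ \sup_{f\in V_{\operatorname{supp}\nu}}\mathbb E\,\mathrm{err}_\nu(T(f),f).$$
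Here $\nu$ ranges over finitely supported distributions on $\mathcal X$, and $T$ over random trees of depth at most $n$ over $Q(F\cup\operatorname{supp}\nu)$. An empty supremum is zero.

Extending the observation can only decrease this error.

**Theorem 1 (Attainable rates).** *In any query model, and for any rate $R$, the class $\mathcal C$ is learnable at rate $R$ if and only if every nonempty family $\mathcal V$ of scenarios allows an observation $o$ with $e_n(\mathcal V\mid o)\lesssim R$.*

If all queries are always available, enlarging each $Y$ to $\mathcal X$ only makes a family harder. The condition then has a simpler form: every nonempty subclass of $\Omega$ has a nonempty version space, defined by finitely many answers, whose minimax error is $\lesssim R$.

**Example 2 (continued).** A nonempty family of intervals either consists of the empty interval alone, or has a member containing some point $x$. In the second case, conditioning on $f(x)=1$ leaves two threshold problems. So Theorem 1 gives an exponential rate with membership queries.

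The main difficulty in the theorem is that the learner is not told which observation to make. On an uncountable domain, it cannot try them all. We rank observations by ordinals, and show that a countable set generated from the data always contains an adequate one.

## 5 Four Rates and Their Limits

### 5.1 A characterization via evasive families

Let $D_m(\mathcal V\mid o)$ be the least $q$ with the following property: for each $A\subseteq\mathcal X$ with $|A|\le m$, some deterministic tree over $Q(F\cup A)$ of depth at most $q$ labels $A$ correctly for all $f\in V_A$. Querying $A$ itself shows that $D_m\le m$. This is a conditional form of the depth function of Moshkov (2022), called adaptive identification complexity by Wang and Dughmi (2026).

**Definition 6 (Evasive family).** A nonempty family $\mathcal V$ of scenarios is *evasive* if $\liminf_{m\to\infty} D_m(\mathcal V\mid o)/m>0$ for every observation $o$ that it allows.

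We call the queries *tame* if $\mathcal C$ has an infinite VCL tree on $\mathcal Z$ only when it has one on $\mathcal X$. Membership queries are tame for every class, since $\mathcal Z=\mathcal X$. Any queries are tame if $\mathcal C$ has finite VC dimension on $\mathcal Z$.

**Theorem 2 (Four rates).** *For tame queries, exactly one of the following holds. All trees are on $\mathcal X$.*

1. *There is no infinite Littlestone tree. Then $\mathcal C$ is learnable at every rate.*
2. *There is an infinite Littlestone tree but no evasive family. Then $\mathcal C$ is learnable at rate $e^{-n}$, and every learner has an instance with $\ell_n\ge4^{-n}/8$ infinitely often.*
3. *There is an evasive family but no infinite VCL tree. Then some learner has $\ell_n=o(1/n)$ on every instance, but $\mathcal C$ is not learnable at any fixed rate $R(n)=o(1/n)$.*
4. *There is an infinite VCL tree. Then $\mathcal C$ is not learnable at any rate.*

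Cases 1 and 4 do not depend on the query model. Hence tame queries can improve on label queries in only one way, by moving a class from case 3 to case 2.

**Proposition 2 (Example 1, continued).** *Halfspaces in $\mathbb R^3$ are in case 2 with membership queries, and in case 3 with label and comparison queries.*

### 5.2 Teaching sets do not suffice

One might hope to replace the decision trees in Definition 6 by teaching sets, which may depend on the target. This is not possible.

**Proposition 3.** *There is a class of VC dimension at most two that is in case 3 with membership queries, although it has the following property. For every $h\in\{0,1\}^{\mathcal X}$ and every finite $A$, there is a set $U$ of at most two points such that all concepts agreeing with $h$ on $U$ agree with one another on $A$.*

### 5.3 Intermediate rates

Without tameness, the gap between cases 2 and 3 fills in.

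**Theorem 3 (Infinitely many rates).** *Let $0=M(0)<M(1)<\cdots$ be integers with nondecreasing, unbounded increments and $M(n)\le2^n$. There are a class of VC dimension one on $\mathcal X=\{1,2,\dots\}$ and a family of region queries such that the class is learnable at rate $R$ if and only if $1/M(n)\lesssim R$.*

For example, $1/(n\log n)$, $n^{-a}$ for every $a>1$, and $e^{-n^b}$ for every $0<b<1$ all occur as the fastest attainable rate.

## 6 Conclusions and Further Discussions

The attainable universal rates of a query model are determined by its conditional minimax errors. For membership queries and all other tame queries this gives four regimes, while region queries can give infinitely many.

Our learners are information-theoretic, and we make no claim about their running time. For distributions that are not discrete, the upper bounds assume that the construction is measurable. It would be useful to derive this from conditions on $\mathcal C$ and $Q$ alone. Noisy answers are another open direction.

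## Appendix A. Missing Proofs

**Notation.** The *label dimension* of $(\mathcal V,o)$ is the supremum of $|A|$ over finite $A\subseteq\mathcal X$ shattered by $V_A$. It is the VC dimension of the partial class $\{f|_Y:(Y,f)\in\mathcal V[o]\}$. The *answer dimension* is the supremum, over finite $A$, of the VC dimension of $V_A$ on $Q(F\cup A)$. The first is at most the second. Neither dimension, nor $D_m$, increases when $o$ is extended. The lemmas used below are in Appendix B.

### Proof of Theorem 1

**Necessity.** Let $\mathcal V$ violate the condition, and fix a learner. We construct observations $o_j=(F_j,p_j)$ allowed by $\mathcal V$, distributions $\mu_j$ on $F_j$, and budgets $n_j$. Start from the empty observation $o_0$, and use the weights
$$\theta_1=1,\qquad \theta_j=2^{-j}\min_{i<j}\frac{R(n_i)}{m_{n_i}+1}\quad(j\ge2).$$

Since $e_n(\mathcal V\mid o_{j-1})\lesssim R$ fails, some $n_j$ satisfies
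$$e_{n_j}(\mathcal V\mid o_{j-1})>\frac{2j}{\theta_j}R(n_j/j).$$
Let $\nu_j$ witness this inequality. Put $F_j=F_{j-1}\cup\operatorname{supp}\nu_j$ and $\mu_j=(1-\theta_j)\mu_{j-1}+\theta_j\nu_j$.

Under $\mu_j$, the learner is a random tree over $Q(F_j)$. As $\mu_j\ge\theta_j\nu_j$, some $(Y,f)\in\mathcal V[o_{j-1}]$ with $F_j\subseteq Y$ has
$$\ell_{n_j}(\mu_j,f)>2jR(n_j/j).\tag{1}$$
The left side is a countable convex combination of indicators $\mathbb 1[T(f)(x)\ne f(x)]$. Each depends on finitely many answers in $Q(F_j)$. Hence some finite restriction $p_j\supseteq p_{j-1}$ of $f$ to $Q(F_j)$ forces (1) for every target extending it. This defines $o_j$, which $\mathcal V$ allows.

By compactness, some $f\in\Omega$ extends every $p_j$. The distributions $\mu_j$ converge to a discrete $\mu$, whose total variation distance from $\mu_j$ is at most
$$\sum_{i>j}\theta_i\le \frac{R(n_j)}{m_{n_j}+1}.$$
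The quantity $\ell_{n_j}$ is the probability of an event determined by the seed and $m_{n_j}+1$ draws. Replacing $\mu_j$ by $\mu$ therefore changes it by at most $R(n_j)$. So $\ell_{n_j}(\mu,f)>jR(n_j/j)$ for every $j$, and the learner does not attain $R$.

**Sufficiency.** Call $(\mathcal V,o)$ good if $e_n(\mathcal V\mid o)\lesssim R$, and take the families $\mathcal K_o$ of Lemma 3. By Lemma 2, each pair $(\mathcal K_o,o)$ has finite label dimension.

For a tuple $S$, let $\nu_S$ be its empirical distribution. For each $o$, $n$ and $S$, fix a random tree $T_{o,n,S}$ that comes within $R(n)$ of the infimum in Definition 5 for $(\mathcal K_o,o)$ and $\nu_S$. By truncation, we may assume that it takes finitely many values. Let $W(o,n,S)$ be the finite set of queries in those values.

With budget $2n$ or $2n+1$, the learner sets $m=\lceil R(n)^{-3}\rceil+1$ and does the following.

1. Obtain $\hat o$ from Lemma 3, using $n$ queries and $m$ points.
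2. Draw a fresh tuple $S$ of $m$ points and run $T_{\hat o,n,S}$, obtaining a classifier $h$.
3. With $V_S$ defined by $(\mathcal K_{\hat o},\hat o)$, choose $y\in V_S$ closest to $h$ under $\nu_S$. Output the majority vote $\hat f$ of Lemma 1(c) that agrees with $y$ on $S$. If $V_S$ is empty, output zero.

Fix an instance, take $n\ge n_0$, and condition on an outcome of step 1 that satisfies the conclusions of Lemma 3. The target $g$ of that lemma belongs to $V_S$ and agrees with $f$ on $S\cup W(\hat o,n,S)$. So step 2 runs identically on $f$ and $g$, and
$$\mathbb E\,\mathrm{err}_{\nu_S}(\hat f,f)\le2\,\mathbb E\,\mathrm{err}_{\nu_S}(h,g)\le2e_n(\mathcal K_{o^*}\mid o^*)+2R(n).$$

The label dimension is at most that of $(\mathcal K_{o^*},o^*)$, which depends only on the instance. Thus $\hat f$ is specified by $k=O(\log m)$ positions in $S$ and their labels. For each of the at most $(2m)^k$ specifications, apply Hoeffding's inequality to the remaining positions. A union bound gives
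$$\mathbb E\,\big|\mathrm{err}_\mu(\hat f,f)-\mathrm{err}_{\nu_S}(\hat f,f)\big|=O\!\left(\frac{\log m}{\sqrt m}\right)=O(R(n)).$$
Step 1 fails with probability at most $2e^{-cm}=O(R(n))$. The expected error is therefore at most $2e_n(\mathcal K_{o^*}\mid o^*)+O(R(n))$, which proves $\ell_n\lesssim R$. $\square$

### Proof of Theorem 2

The family in Lemma 5(c) has $D_m=m$ after every allowed observation, so an infinite VCL tree on $\mathcal X$ yields an evasive family. By Lemma 5(a), an evasive family yields an infinite Littlestone tree. Hence exactly one case holds. In cases 2 and 3, tameness excludes an infinite VCL tree on $\mathcal Z$, so Lemma 5(b) applies.

**Cases 1 and 4.** Case 1 follows from Lemma 5(a) and Theorem 1. In case 4, Lemma 2 shows that the family in Lemma 5(c) has $e_n\ge1/4$ after every allowed observation. Theorem 1 then excludes every rate.

**Case 2, upper bound.** A nonempty family $\mathcal V$ allows an observation $o$ of finite answer dimension. Since $\mathcal V[o]$ is not evasive, it allows some $o'$ with $\liminf_m D_m(\mathcal V[o]\mid o')/m=0$. The union of $o$ and $o'$ is allowed by $\mathcal V$ and has both properties. Apply Lemma 4 and Theorem 1.

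**Case 2, lower bound.** We use the random-branch argument of Bousquet et al. (2021) and Hanneke et al. (2022). Let $\mu$ give mass $2^{-2k-1}$ to each node at depth $k$ of the Littlestone tree. Let $Z$ be the countable set consisting of the points of this tree and all queries the learner can make under $\mu$.

Every classifier determines a branch by following its own labels. The resulting map from the compact metrizable space $\Omega|_Z$ to the set of branches is continuous and onto. So some Borel prior on $\Omega|_Z$ makes the branch uniform.

A tree of depth $n$ has at most $2^n$ outputs. With probability at least $1/2$, the target's branch therefore leaves the branches of all these outputs within $n+1$ steps. The error is then at least $2^{-2n-1}$. Thus $a_n(f)=\Pr[\text{error}\ge2^{-2n-1}]$ has prior mean at least $1/2$. By the reverse Fatou lemma, some $f$ has $\limsup_n a_n(f)\ge1/2$. For this target, $\ell_n\ge4^{-n}/8$ infinitely often.

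**Case 3, lower bound.** Let $\mathcal V$ be evasive, and let $o$ be an allowed observation of finite answer dimension. For each $o'$ allowed by $\mathcal V[o]$, Lemma 4 gives
$$e_n(\mathcal V[o]\mid o')\ge e_n(\mathcal V\mid o\cup o')\ge c/n$$
for some $c>0$ and all large $n$. So $\mathcal V[o]$ violates the condition of Theorem 1 whenever $R(n)=o(1/n)$.

**Case 3, upper bound.** As in Balcan et al. (2010), we run a passive learner on a region of vanishing mass. Apply Lemma 3 with "good" meaning finite label dimension, and with $W=\emptyset$. With budget $3n$, the learner does the following.

1. Obtain $\hat o$ using $n$ queries and $n$ points.
2. Draw and label $n$ fresh points. Call this set $A$.
3. Draw $n^3$ more points and label the first $n$ that fall outside $A$. Predict outside $A$ with the one-inclusion predictor for $\mathcal K_{\hat o}$ trained on them, or with zero if there are fewer than $n$.

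Let $\tau=\mu(\mathcal X\setminus A)$. Then $\mathbb E\tau=\sum_x\mu(x)(1-\mu(x))^n\to0$. If $\tau<2/n^2$, the error is below $2/n^2$. Otherwise, by a Chernoff bound, step 3 finds $n$ points except with probability $e^{-n/4}$. If $d$ is the label dimension of $(\mathcal K_{o^*},o^*)$, Lemma 1(c) gives
$$\ell_{3n}\le\frac{d\,\mathbb E\tau}{n+1}+O(n^{-2})=o(1/n).$$
Other budgets are rounded down to a multiple of three. $\square$

### Proof of Proposition 2

Each answer is determined by the signs of at most two linear forms in the coefficients of the affine function $w$. So the answers form a VC class, and there is no infinite VCL tree. Thresholds give an infinite Littlestone tree.

**Membership queries.** Hopkins et al. (2020, Corollary 1.6) learn halfspaces in fixed dimension, under any distribution, to error $\epsilon$ with probability $7/8$ using $O(\log(1/\epsilon))$ queries. On the uniform distribution over $m$ points, this labels all of them with $O(\log m)$ queries. Sampling $O(\log m)$ of the resulting trees as in Step 1 of Lemma 4, and taking a majority, gives a deterministic tree of depth $O(\log^2m)$. It is correct on $\mathcal C$, and hence on $\Omega$. So no family is evasive.

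**Comparisons.** Kane et al. (2017) found point sets in $\mathbb R^3$ on which comparisons are uninformative. We need such sets near any given halfspace. Let $\mathcal V$ consist of the scenarios $(Y,w)$ in which $Y$ is finite, $w$ is nonconstant, and $|w|$ takes distinct nonzero values on $Y$.

Fix an allowed observation $(F,p)$ and a function $w_0$ witnessing it. Choose affine coordinates $(u,v,z)$ in which $w_0=z$. Given $m$, put $B=10m$ and $L=100mB^m$. For $\eta>0$ and $1\le i,j\le m$, define
$$x_j=(j,\ B^j,\ \eta L^{2j}),\qquad w_i=z+\eta L^{2i+1}\big(u-2iB^{-i}v\big).$$
Direct substitution gives
$$w_i(x_j)\in\begin{cases}\eta L^{2i+1}\,[\,j-\tfrac14,\ j+\tfrac14\,]&j<i,\\[2pt] \eta L^{2i+1}\,[-i-\tfrac14,\ -i+\tfrac14\,]&j=i,\\[2pt] \eta L^{2j}\,[\,\tfrac34,\ \tfrac54\,]&j>i.\end{cases}$$
Thus $|w_i(x_j)|$ strictly increases with $j$ for each $i=0,\dots,m$, and $w_i(x_j)$ is negative only when $i=j$.

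Let $A=\{x_1,\dots,x_m\}$. As $\eta\to0$, each $w_i$ tends to $w_0$ and all values on $A$ tend to zero. For small $\eta$, all the $w_i$ therefore lie in $V_A$. Moreover, the only query in $Q(F\cup A)$ that separates $w_i$ from $w_0$ is the label of $x_i$. A correct tree must ask for all $m$ labels on input $w_0$, so $\mathcal V$ is evasive. $\square$

### Proof of Proposition 3

We repeat the ordered markers and cyclic test points of Wang and Dughmi (2026) at every node of a tree. Each node $v$ at depth $k-2$, for $k\ge2$, has $k2^k$ children, numbered from left to right. The concepts are the infinite branches. The domain has two kinds of points:

- a marker $z_v$, positive if the branch passes through $v$ or to its right;
- test points $b_{v,1},\dots,b_{v,k}$, where $b_{v,i}$ is positive if the branch passes through a child of $v$ whose number is $i$ modulo $k$.

The sets of branches defined by markers are nested. Those defined by test points are pairwise nested or disjoint. A shattered set thus has at most one point of each kind.

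**Teaching sets.** Given $h$ and $A$, choose a level whose nodes $v_1,\dots,v_N$, listed from left to right, determine all labels in $A$. If $h(z_{v_1})=0$, this one point excludes every concept. Otherwise, let $r$ be the last index with $h(z_{v_r})=1$. The markers $z_{v_r}$ and, if it exists, $z_{v_{r+1}}$ force the branch through $v_r$.

**Evasiveness.** For every large $k$, a given nonempty version space contains all branches through some node $v$ with $k2^k$ children. Keep one branch through each child. On the child numbers, every query then acts as a constant, a threshold, a singleton, or a residue class modulo $k$.

An adversary maintains an interval $J$ of child numbers. It answers zero to residue queries. It answers any other query so that a subinterval of at least $\lfloor|J|/2\rfloor$ numbers agrees with the answer. After $k-2$ queries, $|J|\ge k$ and two residues have not been asked. So the labels of $b_{v,1},\dots,b_{v,k}$ are undetermined, and $D_k\ge k-1$. Hence $\{\mathcal X\}\times\mathcal C$ is evasive. $\square$

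### Proof of Theorem 3

**Construction.** Form a tree on $\{0,1,2,\dots\}$ with root $0$, in which the parent of $k\ge1$ is the exponent of $2$ in $k$. Parents are smaller than their children. The children of $v$ are the integers congruent to $2^v$ modulo $2^{v+1}$.

Let $f_k$ be the indicator of the non-root nodes on the path from the root to $k$. These concepts have VC dimension one on $\mathcal X$, and taking the closure adds only infinite paths.

Let $I_i=\{M(i-1)+1,\dots,M(i)\}$, and set $\varphi(k)=|I_i|$ for $k\in I_i$. The regions are the nonempty sets $G$ with $|G|\le\varphi(\min G)$. Since $\varphi$ is nondecreasing, nonempty subsets of regions are regions. Write $\mathcal V=\{\mathcal X\}\times\Omega$.

**Upper bound.** Fix a finitely supported $\nu$. Scan the non-root nodes in decreasing order, starting from the largest point of its support. Mark $k$ if some downward path starting at $k$ has mass at least $1/M(n)$ and contains no previously marked node. The witnessing paths are disjoint, so at most $M(n)$ nodes are marked. Every downward path without marked nodes has mass less than $1/M(n)$.

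List the marked nodes in increasing order. The $r$-th is at least $r$, so those whose ranks lie in $I_i$ form a region. At most $n$ queries find the last such region with a positive answer. Binary search then finds the largest positive marked node $k$ with at most $n$ more queries. Output $f_k$, or $f_0$ if there is no such node.

The rest of the target's path is unmarked, so $e_{2n}(\mathcal V\mid\emptyset)\le1/M(n)$. The same bound holds for every family of scenarios. By Theorem 1, $R$ is attainable if $1/M(n)\lesssim R$.

**Lower bound.** Any allowed observation $o$ is consistent with some $f_v$, and hence with $f_k$ for all sufficiently large children $k$ of $v$. Put $\gamma=2^{-v-2}$. For large $i$, these children make up at least a $\gamma$ fraction of $I_i$.

Take $n$ large and $L=4n/\gamma$. Choose $i$ uniformly from $\{L+1,\dots,2L\}$, and then choose a uniform child $k$ of $v$ in $I_i$. Each value of $k$ has probability at most $1/(L\gamma\varphi(k))$. So a fixed region contains $k$ with probability at most $1/(4n)$. Let $\nu$ be uniform on the possible values of $k$.

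Fix a tree of depth $n$. With probability at least $3/4$, no query on the path of $f_v$ contains $k$, and then $f_k$ and $f_v$ receive the same output. That output is correct on $\operatorname{supp}\nu$ for at most one $k$, which has probability at most $1/4$. Hence
$$e_n(\mathcal V\mid o)\ge\frac1{2M(8n/\gamma)}.$$
So $e_n(\mathcal V\mid o)\lesssim R$ implies $1/M(n)\lesssim R$, and Theorem 1 completes the proof. $\square$

## Appendix B. Technical Lemmas

**Lemma 1 (Known facts).**

*(a) A class of VC dimension at most $d$ has at most $(k+1)^d$ patterns on $k$ points (Sauer, 1972). Its dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983).*

*(b) For a family of events of VC dimension $v$, there is a multiset of $O(v+1)$ outcomes on which each event has frequency within $1/8$ of its probability (Vapnik and Chervonenkis, 1971).*

*(c) For a partial class of VC dimension $d$, the one-inclusion predictor trained on $k$ realizable examples has expected error at most $d/(k+1)$. By boosting, every realizable labeling of $m\ge2$ points agrees with a majority vote of $O(\log m)$ such predictors, each trained on $3d$ of the labeled points (Haussler et al., 1994; Alon et al., 2021).*

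*(d) Given $m$ draws from a discrete distribution, all empirical point masses are within $\delta$ of the true ones with probability at least $1-2e^{-m\delta^2/2}$ (by the inequality of Massart, 1990).*

**Lemma 2.** *If $(\mathcal V,o)$ has label dimension at least $s$, then $e_n(\mathcal V\mid o)\ge\frac14(1-2^ne^{-s/8})$.*

*Proof.* Take the uniform distribution on a shattered set of size $s$, and a uniformly random labeling. By Hoeffding's inequality, a fixed classifier has error below $1/4$ with probability at most $e^{-s/8}$. A tree of depth $n$ has at most $2^n$ outputs. $\square$

For the next lemma, let *good* be any property of pairs $(\mathcal V,o)$ that depends only on $\mathcal V[o]$ and $o$, holds when $\mathcal V[o]$ is empty, and is preserved when $o$ is extended.

**Lemma 3 (Finding a good observation).** *Suppose that every nonempty family allows an observation with which it forms a good pair. Then there are families $\mathcal K_o=\mathcal K_o[o]$, with every $(\mathcal K_o,o)$ good, for which the following holds.*

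*Let $W$ assign a finite subset of $\mathcal Z$ to each triple $(o,k,S)$ of an observation, a positive integer, and a finite tuple of points. There is a procedure that uses $n$ queries and $m$ draws and returns an observation $\hat o$. For each instance $(\mu,f)$, there are an observation $o^*$, a scenario $(Y,g)$, and constants $n_0,c>0$ such that, for $n\ge n_0$, with probability at least $1-2e^{-cm}$:*

1. *$\hat o$ extends $o^*$, and $\mathcal K_{\hat o}=\mathcal K_{o^*}[\hat o]$;*
2. *$(Y,g)\in\mathcal K_{\hat o}$ and $Y\supseteq\operatorname{supp}\mu$;*
3. *$g=f$ on $\operatorname{supp}\mu$, and on $W(\hat o,k,S)$ for all $k$ and all tuples $S$ from $\operatorname{supp}\mu$.*

*Proof.* **Step 1: Ranking observations.** The set $\mathcal S_0=\{0,1\}^{\mathcal X}\times\Omega$ of all scenarios is compact, and each observation defines a clopen subset. Obtain $\mathcal S_{\beta+1}$ from $\mathcal S_\beta$ by removing $\mathcal S_\beta[o]$ for every $o$ such that $(\mathcal S_\beta,o)$ is good. At limit ordinals, take intersections.

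These sets are closed. By hypothesis they strictly decrease until they are empty. Let $\alpha(o)$ be the least $\beta$ for which $(\mathcal S_\beta,o)$ is good, and put $\mathcal K_o=\mathcal S_{\alpha(o)}[o]$. Extending $o$ cannot increase $\alpha(o)$.

Say that two scenarios *agree on $E\subseteq\mathcal Z$* if they have the same $Y\cap E$ and the same $f|_E$. For finite $E$, there are finitely many agreement classes, each clopen. By compactness, each class has a last stage $\rho$ at which it meets $\mathcal S_\rho$. That intersection is compact and is entirely removed at the next stage. So it is covered by finitely many observations $o$ with $\alpha(o)\le\rho$. Fix such a cover for each class, and let $H(E)$ be the finite set of all points and queries in these observations.

**Step 2: A countable search space.** For finite $A\subseteq\mathcal X$, let $U_0(A)=A$. Obtain $U_{t+1}(A)$ by adding to $U_t(A)$:

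- all sets $H(E)$ with $E\subseteq U_t(A)$;
- all sets $W(o,k,S)$ where the points and queries of $o$ lie in $U_t(A)$, $k\le t$, and $S$ is a tuple from $A$ of length at most $t$.

These sets are finite and increase with $t$ and $A$. Let $o_t(A)$ be the observation consisting of $A$ and the answers of $f$ on $U_t(A)\cap Q(A)$. Let $Z$ be the union of the sets $U_t(A)$ over all $t$ and all finite $A\subseteq\operatorname{supp}\mu$.

Consider the true scenario $\sigma=(\operatorname{supp}\mu,f)$. Among finite $E\subseteq Z$, choose one for which the agreement class of $\sigma$ has the smallest last stage, and call that stage $\rho$. For every finite subset of $Z$, some member of $\mathcal S_\rho$ then agrees with $\sigma$ on it. By compactness, some $(Y,g)\in\mathcal S_\rho$ agrees with $\sigma$ on all of $Z$.

This scenario satisfies one of the covering observations $o$ chosen for its class on $E$. Since $H(E)\subseteq Z$, so does $\sigma$. Some $o_t(A)$ with $A\subseteq\operatorname{supp}\mu$ therefore extends $o$, and has rank at most $\rho$.

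Let $o^*$ minimize $\alpha$ among all $o_t(A)$ with $A\subseteq\operatorname{supp}\mu$. Then $\alpha(o^*)\le\rho$, so $(Y,g)\in\mathcal S_{\alpha(o^*)}$. Any such $o_t(A)$ that extends $o^*$ has the same rank as $o^*$. It thus satisfies conclusions 1 and 2. It also satisfies conclusion 3, because the sets listed there lie in $Z$.

**Step 3: The procedure.** Let $A_t$ be the set of points with empirical mass at least $1/t$. Return $o_t(A_t)$ for the largest $t\in\{1,\dots,n\}$ with $|U_t(A_t)|\le n$. If there is no such $t$, return the empty observation.

Fix $t$ so large that $o_t(\{x:\mu(x)\ge2/t\})$ extends $o^*$. By Lemma 1(d), with probability at least $1-2e^{-m/(8t^2)}$,
$$\{x:\mu(x)\ge2/t\}\subseteq A_t\subseteq\{x:\mu(x)\ge1/(2t)\}.$$
The set on the right is fixed and finite, so this $t$ is admissible for all $n$ beyond some $n_0$. The returned observation then extends $o^*$. $\square$

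**Lemma 4 (A gap for conditional minimax errors).** *Suppose that $(\mathcal V,o)$ has finite answer dimension $d$. If $\liminf_m D_m/m=0$, then $e_n\lesssim e^{-n}$. Otherwise, $\liminf_n ne_n>0$.*

*Proof.* Put $d^*=2^{d+1}$. For $q\ge1$, say that *$q$ queries handle $m$ points* if every $A$ with $|A|\le m$ has a random tree over $Q(F\cup A)$, of depth at most $q$, that labels all of $A$ correctly with probability at least $7/8$ for each $f\in V_A$. This holds if $D_m\le q$. It also holds if $me_q<1/8$, by taking $\nu$ uniform on $A$.

**Step 1: Few trees suffice.** For $f\in V_A$, consider the event that the random tree errs on $A$. On any $v$ trees, these events have at most $(v2^q+m+1)^d$ patterns, by Lemma 1(a). Their VC dimension is therefore $O(q+\log m)$, with a constant depending only on $d$. By Lemma 1(b), there is a list of $O(q+\log m)$ trees of which at least $3/4$ are correct for each $f\in V_A$.

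**Step 2: Some label is implied by the others.** Suppose that $q$ queries handle $m$ points, where $m\ge2q(d^*+1)$. Fix a finite set $B\subseteq\mathcal X$ and a target $f\in V_B$. For $S\subseteq B$, let $P(S)$ consist of $S$ and all queries in the lists of the $m$-element subsets of $S$. Say that $S$ *implies* $x$ if every $g\in V_B$ that agrees with $f$ on $P(S)$ also agrees with $f$ at $x$.

Choose $N>m$ so large that
$$(N+2)^{d^*}(m/N)^{d^*+1}<1.\tag{2}$$
We claim that every $N$-element set $S\subseteq B$ has a point $x$ implied by $S\setminus\{x\}$.

Suppose not. For each $x\in S$, choose $g_x\in V_B$ that agrees with $f$ on $P(S\setminus\{x\})$ but not at $x$. For $z\in Q(F\cup B)$, let
$$\Delta_z=\{x\in S:g_x(z)\ne f(z)\}.$$
By Lemma 1(a), applied to the dual class and the $N+1$ concepts $f$ and $g_x$, there are at most $(N+2)^{d^*}$ distinct sets $\Delta_z$.

Take any $m$-element set $A\subseteq S$. Every query $z$ in its list has $\Delta_z\subseteq A$, because $z\in P(S\setminus\{x\})$ for $x\notin A$. For each $x\in A$, at least half of the trees in the list are correct for both $f$ and $g_x$. In each such tree, the path of $f$ contains a query $z$ with $x\in\Delta_z$. Averaging over trees and queries gives some $z$ with
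$$\Delta_z\subseteq A,\qquad|\Delta_z|\ge m/(2q)\ge d^*+1.$$
A fixed set of at least $d^*+1$ points lies in at most a $(m/N)^{d^*+1}$ fraction of the sets $A$. This contradicts (2) and proves the claim.

**Step 3: Exponential decay.** We use the leave-one-out argument of Kane et al. (2017). Let $\nu$ have support $B$. In each round, draw a tuple $S$ of $2N$ points from $\nu$ conditioned on the points whose labels are still undetermined in $V_B$, and query $P(S)$. A round costs at most $L$ queries, where $L$ does not depend on $\nu$.

Among any $2N+1$ points, fewer than $N$ fail to be implied by the others. Indeed, such points must be distinct, and $N$ of them would contradict the claim. By symmetry, each round at least halves the undetermined mass in expectation. Hence $e_n\le2^{-\lfloor n/L\rfloor}$.

**Step 4: Conclusion.** The hypothesis of Step 2 holds for some $q$ and $m$ if either $\liminf_m D_m/m=0$ or $\liminf_n ne_n=0$. So either condition gives $e_n\lesssim e^{-n}$. In turn, exponential decay means that $O(\log m)$ queries handle $m$ points. Running all the trees of Step 1 and taking a majority then gives $D_m=O(\log^2m)$. This proves both assertions. $\square$

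**Lemma 5 (Trees and families).**

*(a) If there is no infinite Littlestone tree on $\mathcal X$, every nonempty family allows an observation with $e_n=D_m=0$ for all $n$ and $m$.*

*(b) If there is no infinite VCL tree on $\mathcal Z$, every nonempty family allows an observation of finite answer dimension.*

*(c) If there is an infinite VCL tree on $\mathcal X$, some nonempty family has infinite label dimension after every observation it allows.*

*Proof.* (a) Suppose the conclusion fails for $\mathcal V$. For every allowed $o$, two scenarios in $\mathcal V[o]$ contain a common point and label it differently; otherwise one classifier would be correct for all of them. Adding this point to $o$, with either label, gives another allowed observation. Iterating builds an infinite Littlestone tree.

(b) Suppose the conclusion fails. For every allowed $o$ and every $k$, some $V_A$ shatters $k+1$ queries in $Q(F\cup A)$. Adding $A$ and any labeling of these queries gives another allowed observation. Iterating builds an infinite VCL tree.

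(c) By compactness and Zorn's lemma, there is a minimal closed $K\subseteq\Omega$ that realizes every finite path of the tree. Let $K'$ be a nonempty subset of $K$ defined by finitely many answers. Then $K\setminus K'$ is a proper closed subset, so it fails to realize some finite path. All members of $K$ that follow this path lie in $K'$. Hence $K'$ shatters every node below the path, and the family $\{\mathcal X\}\times K$ has the required property. $\square$

## Appendix C. Distributions That Are Not Discrete

Let $\mathcal X$ be Polish, and let the class be measurable as in Proposition 1. Now allow any Borel distribution $\mu$ and any measurable $f\in\Omega$ with $\inf_{h\in\mathcal C}\mathrm{err}_\mu(h,f)=0$. In this appendix we **assume** that the choices made in Lemma 3 and Theorem 1 make the learner, and the events below, jointly measurable. Under this assumption, Theorems 1 and 2 continue to hold.

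The lower bounds use discrete distributions, so they are unchanged. Proposition 1 supplies the upper bounds in cases 1 and 3 of Theorem 2. It remains to prove sufficiency in Theorem 1.

If there is no infinite Littlestone tree, Proposition 1 again suffices. Otherwise, the argument of Lemma 5(c) gives a family that realizes an infinite Littlestone subtree after every allowed observation. Take $\nu$ uniform on the nodes in the first $n+1$ levels of that subtree. The counting argument from case 2 gives $e_n\ge2^{-n-2}$. So the condition of Theorem 1 forces $e^{-n}\lesssim R$, and we can afford an exponentially small failure probability.

**The least rank is almost surely constant.** For an infinite sample $\omega$, let
$$\beta(\omega)=\min_t\alpha\big(o_t(\{\omega_1,\dots,\omega_t\})\big).$$
Step 2 of Lemma 3 applies with the entries of $\omega$ in place of $\operatorname{supp}\mu$. It gives a scenario in $\mathcal S_{\beta(\omega)}$ that agrees with the true one on the set $Z$ generated by $\omega$.

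The value $\beta(\omega)$ is invariant under finite permutations. By the Hewitt–Savage law, $\Pr_\omega[\beta(\omega)<\beta(\omega')]\in\{0,1\}$ for each $\omega'$. The set of $\omega'$ for which it equals one is null. Otherwise, its member with the least $\beta$ would be undercut by another member. Fubini's theorem and symmetry now show that $\beta$ almost surely equals a constant $\alpha^*$.

**Reaching it with independent blocks.** By countable additivity, there are integers $t,b,j\ge1$ such that, with positive probability, a block $A$ of $t$ draws satisfies
$$\alpha(o_t(A))=\alpha^*,\qquad |U_t(A)|\le b,\qquad e_k\big(\mathcal K_{o_t(A)}\mid o_t(A)\big)\le jR(k/j)\ \text{ for all }k.\tag{3}$$

Replace Step 3 of Lemma 3 as follows. For every pair $(t,b)$, draw $\lfloor n/(b2^{t+b})\rfloor$ independent blocks of size $t$. Let $\hat o$ be the union of the observations $o_t(A)$ over the blocks with $|U_t(A)|\le b$. This uses at most $n$ queries.

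Except with probability exponentially small in $n$, some block satisfies (3). On this event, $\alpha(\hat o)=\alpha^*$ almost surely. Hence $e_n(\mathcal K_{\hat o}\mid\hat o)\le jR(n/j)$, and Lemma 2 bounds the label dimension in terms of $j$ and $R$.

Finally, take $\omega$ to begin with all the learner's draws. Then $\mathcal K_{\hat o}$ has a scenario that contains $S$ and agrees with $f$ on $S\cup W(\hat o,n,S)$. This scenario does not depend on the seed of the random tree. The rest of the proof of Theorem 1 therefore applies unchanged. $\square$
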